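# Data Acquisition in Few Rounds: A Cube-Root Law for Data Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a decentralized data market, a platform must choose training data for a buyer's test queries while the data remain with the sellers. The DAVED procedure of Lu et al. treats this as V-optimal experimental design and selects one datapoint per round of communication. We determine how many rounds the task requires. In dimension $d$, with polynomial communication and a budget slightly above $d$, the best approximation ratio achievable in $r$ rounds is $1+d/r^3$, up to logarithmic factors in the ratio and in $r$. In particular, $\tilde\Theta(d^{1/3})$ rounds are necessary and sufficient for any fixed ratio above one. The lower bound allows arbitrary messages and unlimited local computation. The matching protocol handles indivisible datapoints, unequal prices and any number of queries, and it never sees a datapoint that it has not paid for.

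## 1 Introduction

A buyer in a data market wants accurate predictions on particular test queries and has a limited budget for training data. Lu et al. [1] observed that, in a linear model, the test error of a purchase can be computed without labels. This turns acquisition into a V-optimal design problem. Their procedure, DAVED, runs the Frank–Wolfe method across the sellers, with one round of communication for each selected point. They name this communication as a limitation and propose local steps, as in federated learning, as a remedy.

The underlying question is how much interaction a data market needs. Three difficulties stand in the way of an answer.

- Datapoints can be complements. A point may be worthless until a particular point from another seller has been found.
- Sellers can do much more than local gradient steps. They can send covariance matrices, coresets or any other summary, and a lower bound must cover all of these.
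- Sellers are reluctant to show data before payment, which is Arrow's information paradox [2]. Fast optimization methods, however, inspect many reweightings of the whole dataset.

Our contributions are the following.

1. We prove that any $r$-round protocol with polynomial communication can lose a factor $\Omega(d/(r^3\log d))$, even with two sellers and one query (Theorem 1). No local-step method can avoid this loss.
2. We give a protocol with ratio $1+\varepsilon+O_\varepsilon(d\log^3 n/r^3)$ for markets of $n$ points, once the budget covers $O_\varepsilon(d\log^3 n)$ of the most expensive points (Theorem 2). Sellers send only price quotes and data that have been paid for. Under regularization, an effective dimension replaces $d$.
3. We show that a budget condition is unavoidable. With unit prices, no regularization and a budget $B<d/2$, even finite error can require $B-1$ rounds. In that regime, one round per purchase is essentially necessary.

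## 2 Sequential versus Batched Acquisition

A platform that buys many points in one round must value each of them without knowing what else the round will bring. The following example shows what this costs and where the exponent three comes from.

*Illustrative example.* The buyer wants the response at $v_0$. One seller offers the covariate $v_0-v_1$, the other offers $v_1-v_2$, and so on alternately, ending with $v_{h-1}$. These $h$ covariates sum to $v_0$, so spreading the budget over copies of them gives error $h^2/B$. Now hide this chain among many similar chains that are irrelevant to the buyer. A seller cannot recognize the next useful link until the previous one is announced, so finding the chain takes about $h$ rounds.

All the chains must fit in $d$ dimensions. With $d/h$ coordinates per link, different chains have correlation about $\sqrt{h/d}$. A platform that has not finished the chain can use these correlations, but its error remains at least of order $d/(hB)$. Ignoring logarithms, it loses a factor $d/h^3$.

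Theorem 2 shows that no market with an adequate budget is substantially worse than this one.

## 3 Setup and Limits of Few-Round Protocols

**The acquisition problem.** The sellers together hold $n\ge2$ covariates $x_j\in\mathbb R^d$, with prices $0<c_j\le c_{\max}$. The buyer has a budget $B$ and a nonzero matrix of queries $X=m^{-1/2}[x_1^{\rm test},\dots,x_m^{\rm test}]$. A public matrix $\Lambda\succeq0$, possibly zero, represents regularization or a prior. The information matrix and loss of a selection $w$ are

$$\mathcal I(w)=\Lambda+\sum_j w_jx_jx_j^\top,\qquad \mathcal L(w)=\operatorname{tr}\big(X^\top\mathcal I(w)^\dagger X\big).$$

For $\Lambda=0$ this is the objective of [1]. As is standard in design theory, we set $\mathcal L(w)=\infty$ if some query lies outside the range of $\mathcal I(w)$. A vector $w\in[0,1]^n$ is *feasible* if $\sum_jc_jw_j\le B$. We write $\mathrm{OPT}$ for the least loss of a feasible $w\in\{0,1\}^n$.

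We mostly work with the *precision*

$$\Phi(M)=\min\{\langle U,MU\rangle:\ U\in\mathbb R^{d\times m},\ \langle U,X\rangle=1\},\tag{1}$$

where $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. By Cauchy–Schwarz, $\Phi(\mathcal I(w))=1/\mathcal L(w)$. Formula (1) shows that $\Phi$ is monotone, concave and positively homogeneous.

**Protocols.** In each round the platform broadcasts a message and all sellers reply simultaneously. Replies are self-delimiting, and a protocol *uses $S$ bits* if their total length is at most $S$. After round $r$ the platform broadcasts once more, and the sellers make a final delivery. The set $\hat w$ of all delivered points must be feasible. Broadcasts, the final delivery, randomness and local computation are free. As in [1], labels play no part in the selection.

**The cost of limited interaction.**

> **Theorem 1** (Informal version of Theorem A.1). For every $r$, $S$ and $B\ge r+2$, there is a random market with two sellers, unit prices and one query on which every protocol with $r$ rounds and $S$ bits has, with probability at least $0.9$,
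> $$\mathcal L(\hat w)\ \gtrsim\ \frac{d}{r^3\log(drS)}\cdot\mathrm{OPT}.$$
> If also $B<d/2$ and $\Lambda=0$, the ratio can be made infinite.

The dependence on $S$ is logarithmic. Messages of $d^{100}$ bits therefore face the same lower bound, up to a constant factor, as messages the size of one covariance matrix.

## 4 The Protocol and Its Implementation

Define the *effective dimension*

$$d_{\rm eff}=\max_{w\text{ feasible}}\operatorname{tr}\big((\mathcal I(w)-\Lambda)\,\mathcal I(w)^\dagger\big)\le\min\{d,n\}.$$

Let $L=\lceil\log_2n\rceil$, and let $\bar d\ge\max\{d_{\rm eff},L^2\}$ be a known integer. The choice $\bar d=\max\{d,L^2\}$ always works. The protocol takes a step count $T$ and a small $\varepsilon>0$ with $1/\varepsilon$ an integer. It sets

$$\xi=\varepsilon^2,\qquad D=\bar dL/\xi^6,\qquad \rho=\xi^4/L.$$

**Step 1: Buying the novel directions.** Let $M$ be $\Lambda$ plus the information matrix of the points bought so far. An unsold point is *novel* unless $x_jx_j^\top\preceq(Dc_j/B)M$. For $i=0,\dots,L$, the platform buys each currently novel point independently with probability $2^{i-L}$. Let $M_0$ be the resulting matrix and $V$ the set of unsold points. The last batch contains every remaining novel point, so

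$$x_jx_j^\top\preceq(Dc_j/B)M_0\qquad(j\in V).\tag{2}$$

**Step 2: Pricing the budget.** The platform runs the next step in parallel for every *target* $F$ and *multiplier* $\lambda$ in the grids

$$F\in\{(1+\varepsilon)^i\Phi(M_0):\ i\in\mathbb Z_{\ge0},\ (1+\varepsilon)^i\le1+D\},\qquad \lambda\in\{0,\varepsilon,2\varepsilon,\dots,1\}\cdot F/B.$$

A run builds a fractional plan $z$, together with an estimate $M$ of its information and an estimate $\hat C$ of its price. Its *goal* is

$$\Phi(M)-\lambda(\hat C-B)\ge(1-3\varepsilon)F.\tag{3}$$

**Step 3: Planning from a paid sample.** Let $U$ attain (1) for the current $M$. The *score* of point $j$ is $s_j=\|U^\top x_j\|/\sqrt{c_j}$. Up to a common factor, $s_j^2$ is the quantity that DAVED maximizes.

Points with exceptionally high scores are bought outright. Every other point carries a weight, capped at one, which rises when its score exceeds a threshold and falls otherwise. The platform tracks these weights by buying a small random sample. The plan $z$ accumulates the weights and so only grows, which keeps all earlier samples useful.

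**Step 4: Placing the order.** The platform mixes the plans of the runs and buys the mixture in one batch.

**Algorithm 1: Batched acquisition**

1. Perform Step 1.
2. For each pair $(F,\lambda)$ in parallel, set
$$\tau^2=\lambda+2\varepsilon F/B,\qquad \omega^2=DF/(\xi^3TB).$$
Initialize $P=M_0$, $M=\xi M_0$ and $\hat C=0$. Every $j\in V$ starts *active*, with $w_j=1/n$ and $z_j=0$. Repeat (a)–(c) until (3) holds, or $T$ steps have been blocked, or $T$ steps have been regular.
   - **(a)** Broadcast the minimizer $U$ for $M$. An *outlier* is an active point with $s_j>\omega$.
   - **(b)** If the outliers cost at most $\xi B/D$ in total, buy them all and call the step *regular*. Otherwise buy outliers of total price between $\xi B/(2D)$ and $\xi B/D$, and call the step *blocked*. For each outlier bought, make it inactive in this run, add $x_jx_j^\top$ to $P$, and add $\xi x_jx_j^\top$ to $M$.
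   - **(c)** In a regular step only, add $P/T$ to $M$ and draw each active $j$ independently with probability $\rho w_j/T$. Buy each drawn point, add $x_jx_j^\top/\rho$ to $M$, and add $c_j/\rho$ to $\hat C$. Drawn points stay active. Then update every active point:
$$z_j\leftarrow z_j+w_j/T,\qquad w_j\leftarrow\min\{1,\ w_je^{\xi(s_j-\tau)/\omega}\}.$$
3. Let run $i$ end with $(M^i,\hat C^i,z^i)$. Choose $a\ge0$ to maximize $\sum_ia_i\Phi(M^i)$ subject to $\sum_ia_i\le1$ and $\sum_ia_i\hat C^i\le B$.
4. Buy each $j\in V$ independently with probability $(1-5\varepsilon)\sum_ia_iz^i_j$. Output all points owned.

A point that is already owned is not paid for again.

> **Theorem 2** (Informal version of Theorem B.6). There is $K_\varepsilon=\mathrm{poly}(1/\varepsilon)$ such that, if $B\ge K_\varepsilon c_{\max}\bar dL^3$ and $r\ge K_\varepsilon L$, then Algorithm 1 with suitable parameters uses at most $r$ rounds and has, with probability at least $0.9$,
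> $$\mathcal L(\hat w)\le\Big(1+\varepsilon+K_\varepsilon\frac{\bar dL^3}{r^3}\Big)\mathrm{OPT}.$$

**Federated implementation.** Sellers keep their scores and weights locally. Before each delivery they spend one round quoting its total price, and the platform halts if a purchase would exceed the budget. In a blocked step, the platform accepts quotes in a fixed order. The first seller whose quote does not fit fills the remaining quota greedily. The protocol uses at most $2L+3+8T$ rounds.

Before the final delivery, the platform needs only sums of prices and sums of matrices $x_jx_j^\top$ over points it owns. Each reply therefore consists of $O_\varepsilon(d^2L)$ numbers. For integer data of bounded size, these are integers of $O(L)$ bits.

**The resulting trade-off.** Consider unit prices, a budget as in Theorem 2, and markets and messages of size polynomial in $d$. For fixed $\varepsilon$ and $1+\varepsilon\le\alpha\le d$, the worst-case number of rounds needed for ratio $\alpha$ lies between

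$$\Omega\Big(\big(d/(\alpha\log d)\big)^{1/3}\Big)-2\qquad\text{and}\qquad O_\varepsilon\big((d/\alpha)^{1/3}\log d\big).$$

Theorem 2 also covers budgets far below $d$ when there is enough regularization. If $\|x_j\|\le1$, prices are one and $\Lambda=\mu I$, then $d_{\rm eff}\le B/\mu$ in every dimension.

## 5 Discussion

Centralized design problems can be approximated by rounding a convex relaxation [3, 4], and [4] obtains guarantees in terms of an effective dimension. For one round of communication, the spectral spanners of Indyk et al. [5] give $\tilde O(d)$-approximate composable coresets.

The closest algorithmic work concerns regression. With one query, no regularization and unlimited divisible supply, the design problem is $\ell_1$ minimization [6], which is dual to $\ell_\infty$ regression. The width reduction method of Christiano et al. [7] led to $\tilde O(n^{1/3})$ reweighted least-squares iterations for these problems [8]. Jambulapati, Liu and Sidford [9] obtained $\tilde O(d^{1/3})$ iterations for $\ell_\infty$ regression, and Manoj and Patel [10] treated a grouped version. Our handling of outliers, and the exponent $1/3$ in the upper bound, come from this line of work. Theorem 2 adds unit supply, the full trade-off curve, and an implementation that uses purchased data only.

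Chain constructions are classical in lower bounds for oracle methods and restricted distributed algorithms [11, 12, 13]. Lower bounds for arbitrary messages have been proved for the total communication of regression and linear programming [14, 15], and for the rounds needed to solve linear programs exactly [16]. Theorem 1 combines a chain with pointer chasing [17, 18] to bound the rounds needed even for very coarse approximations.

**Limitations.** The two bounds differ by logarithmic factors, and unregularized budgets between $d/2$ and order $d\log^3n$ are not settled. The powers of $1/\varepsilon$ are large and have not been optimized, and we report no experiments. Sellers are assumed to follow the protocol. Price quotes reveal some information about unsold data, so we claim no formal privacy guarantee.

## A Proof of Theorem 1

**Theorem A.1.** *Let $r,S\ge1$ be integers, let $h=r+2$, and let $d,B\ge h$ be integers. Put $q=400rS+20d$. In each case below there is a distribution over markets with two sellers, unit prices, one query and $n=hqB$ points, on which every protocol with $r$ rounds and $S$ bits satisfies the stated conclusion with probability at least $0.9$.*

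1. *If $\Lambda\preceq(B/h)I$, the covariates lie in $\{0,\pm1\}^d$ and*
$$\mathcal L(\hat w)\ge\frac{d}{84h^3\ln q}\,\mathrm{OPT}.$$
2. *If $\Lambda=0$ and $2B<d$, the covariates are integer vectors, $\mathrm{OPT}<\infty$ and $\mathcal L(\hat w)=\infty$.*

*Proof.* Both constructions use public vectors $v_{i,p}$, for $0\le i\le r+1$ and $p\in[q]$, which we specify below. Draw independent uniform permutations $\pi_1,\dots,\pi_{r+1}$ of $[q]$. The market contains $B$ copies of each of

$$x_{i,p}=v_{i-1,p}-v_{i,\pi_i(p)}\quad(1\le i\le r+1),\qquad x_{h,p}=v_{r+1,p}.$$

One seller holds the points with odd $i$, and the other holds those with even $i$. The query is $v_{0,1}$.

Define the *path* by $p_0=1$ and $p_i=\pi_i(p_{i-1})$. The $h$ points $x_{i,p_{i-1}}$ sum to the query. Hence $\langle u,v_{0,1}\rangle=1$ implies $\sum_i\langle u,x_{i,p_{i-1}}\rangle^2\ge1/h$. Buying $\lfloor B/h\rfloor$ copies of each of them shows, by (1), that

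$$1/\mathrm{OPT}\ge B/(2h^2).\tag{4}$$

Call $x_{h,p_{r+1}}$ the *last link*. Its owner does not hold $\pi_{r+1}$. Also, because each $\pi_i$ is a permutation, a point off the path involves none of the vectors $v_{i,p_i}$.

*Part 1.* Let $k=\lfloor d/h\rfloor\ge d/(2h)$ and $\sigma^2=4\ln q/k$. By Hoeffding's inequality, two random sign vectors in $\mathbb R^k$ have inner product exceeding $\sigma k$ in absolute value with probability at most $2q^{-2}$. A union bound gives $g_1,\dots,g_q\in\{\pm1\}^k$ with $|\langle g_p,g_{p'}\rangle|\le\sigma k$ for all $p\ne p'$. Take $h$ disjoint blocks of $k$ coordinates, and let $v_{i,p}$ be $g_p$ placed in block $i$.

Consider the indices $p$ for which more than $\sigma^2B$ copies of $x_{h,p}$ are delivered. There are at most $\sigma^{-2}\le d$ of them. By Lemma A.3, with probability at least $0.9$ they do not include $p_{r+1}$.

On this event, use $u=k^{-1}\sum_{i=0}^{r+1}v_{i,p_i}$ in (1). It satisfies $\langle u,v_{0,1}\rangle=1$ and $\|u\|^2=h/k$. Its inner product is $1$ with the last link, $0$ with the other points of the path, and at most $2\sigma$ in absolute value with all remaining points. Therefore

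$$1/\mathcal L(\hat w)\le\sigma^2B+4\sigma^2B+B/k\le21B\ln q/k\le42Bh\ln q/d.$$

Comparing with (4) proves Part 1.

*Part 2.* Let the $v_{i,p}$ be distinct integer points on the curve $(1,t,\dots,t^{d-1})$, so that any $d$ of them are linearly independent. At most $B\le d$ points are delivered. By Lemma A.3, with probability at least $0.9$ the last link is not among them.

The query and the delivered points involve at most $2B+1\le d$ of the vectors $v_{i,p}$. Choose $u$ whose inner product with each involved $v_{i,p}$ is $1$ if $p=p_i$ and $0$ otherwise. Then $\langle u,v_{0,1}\rangle=1$ and $u$ is orthogonal to every delivered point. The precision is therefore zero. ∎

### A.1 Supporting Lemmas

Write $\mathrm{KL}(\mu)$ and $\mathrm{TV}(\mu)$ for the relative entropy, in nats, and the total variation distance of a distribution $\mu$ from the uniform distribution.

**Lemma A.2** (Consequence of [19]). *Let $\pi\sim\mu$ be a random permutation of $[q]$, and let $\mu_p$ be the law of $\pi(p)$. Then $\sum_p\mathrm{KL}(\mu_p)\le2\,\mathrm{KL}(\mu)$.*

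*Proof.* Carlen, Lieb and Loss prove that a $q\times q$ matrix with rows $f_p$ has permanent at most $q!\,q^{-q/2}\prod_p\|f_p\|_2$. Take $f_p(a)=\sqrt{q\mu_p(a)}$. Then $\prod_pf_p(\pi(p))$ has mean at most one for uniform $\pi$. The variational formula for relative entropy gives

$$\tfrac12\sum_p\mathrm{KL}(\mu_p)=\mathbb E_\mu\ln\prod_pf_p(\pi(p))\le\mathrm{KL}(\mu).\qquad∎$$

The next lemma adapts the pointer chasing argument of [17, 18] to permutations and simultaneous replies.

**Lemma A.3.** *Suppose that, after $r$ rounds, the seller who does not hold $\pi_{r+1}$ computes a list of at most $d$ indices from its own input and the transcript. The list contains $p_{r+1}$ with probability at most $d/q+\sqrt{rS/q}\le0.1$.*

*Proof.* Fix all random coins. The broadcasts are then determined by the replies. Let $\Pi$ be the full sequence of replies, and put $I_i=I(\pi_i;\Pi\mid\pi_1,\dots,\pi_{i-1})$. By the chain rule, $\sum_iI_i\le H(\Pi)\le S$.

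Let $Z_t$ consist of $p_1,\dots,p_t$ and the replies in the first $t$ rounds. Fixing $Z_t$ imposes a separate condition on each seller's input, so the two inputs are independent given $Z_t$. Put

$$\delta_t=\mathbb E\,\mathrm{TV}\big(\mathrm{law}(p_{t+1}\mid Z_t)\big),$$

and note that $\delta_0=0$.

Fix $1\le t\le r$. Let $a$ and $b$ be the round-$t$ replies of the holders of $\pi_t$ and $\pi_{t+1}$, respectively. Given $Z_{t-1}$, the pairs $(a,p_t)$ and $(b,\pi_{t+1})$ are independent. Set $Y=(Z_{t-1},b)$ and

$$e(Y,p)=\mathrm{TV}\big(\mathrm{law}(\pi_{t+1}(p)\mid Y)\big)\in[0,1].$$

The independence gives $\delta_t=\mathbb E\,e(Y,p_t)$ and $\mathrm{law}(p_t\mid Y)=\mathrm{law}(p_t\mid Z_{t-1})$. Replacing $p_t$ by a uniform index, and then applying Pinsker's inequality, Lemma A.2 and Jensen's inequality, we obtain

$$\delta_t\le\delta_{t-1}+\mathbb E\,\frac1q\sum_pe(Y,p)\le\delta_{t-1}+\sqrt{I(\pi_{t+1};Y)/q}.$$

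The variable $Y$ is a function of $(\Pi,\pi_1,\dots,\pi_t)$, and the permutations are independent. Hence $I(\pi_{t+1};Y)\le I_{t+1}$. Summing over $t$ and using Cauchy–Schwarz gives $\delta_r\le\sqrt{rS/q}$.

Given $Z_r$, the list and $p_{r+1}$ are functions of different sellers' inputs, so they are independent. The probability in question is thus at most $d/q+\delta_r$. ∎

## B Analysis of Algorithm 1 (Proof of Theorem 2)

**Setup.** Throughout, $\varepsilon$ is below a small absolute constant, and $O(\cdot)$ hides absolute constants. Since $d_{\rm eff}\le n$, we may assume $\bar d\le\max\{n,L^2\}$. The number of runs is then

$$J=O\big(\varepsilon^{-2}(L+\ln(1/\varepsilon))\big)\le L/\xi^2.$$

We assume

$$\xi^{-2}\le T\le\bar d/\xi^4,\qquad B\ge c_{\max}\bar dL^3/\xi^{14}.\tag{5}$$

These conditions imply

$$R:=\frac{Dc_{\max}}{\rho B}\le\frac{\xi^4}{L},\qquad c_{\max}\le\frac{\xi B}{2D},\qquad \tau^2\le\frac{2F}B\le\omega^2.\tag{6}$$

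In particular, the purchase required in a blocked step is possible. We analyze the protocol without its rule of halting at the budget, and show that on our good events the rule is never invoked.

Let $\Phi^*\ge1/\mathrm{OPT}$ be the greatest precision of a feasible fractional selection, attained at $w^*$. By (2),

$$\Phi^*\le\Phi\Big(M_0+\sum_{j\in V}w_j^*x_jx_j^\top\Big)\le(1+D)\Phi(M_0).\tag{7}$$

If $\Phi(M_0)=0$, every selection has infinite loss and there is nothing to prove. Otherwise the range of $M_0$ contains all covariates and queries. We restrict to this range, so that $M_0\succ0$.

The first lemma is a form of the energy increase inequality used in width reduction; compare [9, Lemma 3.6].

**Lemma B.1.** *Let $M\succ0$ and $0\preceq\Delta\preceq\kappa M$ with $\kappa>0$, and let $U$ attain $\Phi(M)$. Then*

$$\Phi(M+\Delta)\ge\Phi(M)+\frac{\langle U,\Delta U\rangle}{1+\kappa}.$$

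*Proof.* Write $\|E\|_\Delta^2=\langle E,\Delta E\rangle$. Every competitor in (1) has the form $U+E$ with $\langle E,X\rangle=0$, and optimality of $U$ gives $\langle E,MU\rangle=0$. Its value for $M+\Delta$ is therefore at least

$$\Phi(M)+\|E\|_\Delta^2/\kappa+\|U+E\|_\Delta^2.$$

By the triangle and Cauchy–Schwarz inequalities, the last two terms sum to at least $\|U\|_\Delta^2/(1+\kappa)$. ∎

**Lemma B.2** (Adaptive matrix Chernoff bound). *Let $\beta_i$ be Bernoulli variables whose conditional means given the past are $p_i$. Let $0\preceq Y_i\preceq R'I$ be matrices of order at most $n$ that are determined by the past. With probability at least $1-2ne^{-L/\xi}$, simultaneously for all $t$,*

$$(1-\xi)\sum_{i\le t}p_iY_i-\frac{R'L}{\xi^2}I\ \preceq\ \sum_{i\le t}\beta_iY_i\ \preceq\ (1+\xi)\sum_{i\le t}p_iY_i+\frac{R'L}{\xi^2}I.$$

*Proof.* Let $\nu=\pm\xi/R'$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have, conditionally on the past,

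$$\log\mathbb Ee^{\nu\beta_iY_i}\preceq\mathbb Ee^{\nu\beta_iY_i}-I\preceq(\nu+\xi|\nu|)p_iY_i.$$

Lieb's concavity theorem gives $\mathbb E\operatorname{tr}e^{H+Z}\le\operatorname{tr}e^{H+\log\mathbb Ee^Z}$ for fixed symmetric $H$ and random symmetric $Z$ [20]. Hence

$$\operatorname{tr}\exp\sum_{i\le t}\big(\nu\beta_i-(\nu+\xi|\nu|)p_i\big)Y_i$$

is a nonnegative supermartingale with initial value at most $n$. By Ville's inequality, it ever exceeds $e^{L/\xi}$ with probability at most $ne^{-L/\xi}$. The two signs of $\nu$ give the two bounds. ∎

The next proof uses the leave-one-out argument of [21].

**Lemma B.3.** *With probability at least $0.95$, Step 1 costs at most $\varepsilon B$.*

*Proof.* Condition on the start of a batch, with information matrix $M$, novel set $N$ and sampling probability $p$. Let $Q$ be the batch, and write $A_Q=\sum_{j\in Q}x_jx_j^\top$ and $c(Q)=\sum_{j\in Q}c_j$. For $j\in N$ put

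$$\ell_j=x_j^\top(M+A_{Q\cup\{j\}})^\dagger x_j.$$

If $j\notin Q$, then $(1-\ell_j)x_jx_j^\top\preceq\ell_j(M+A_Q)$. Since $Dc_j/B\le1$, such a point can remain novel only if $\ell_j\ge Dc_j/(2B)$. The next novel set $N'$ therefore satisfies $c(N')\le(2B/D)\sum_{j\in N}\ell_j$.

The variable $\ell_j$ is independent of the event $j\in Q$. Thus

$$p\,\mathbb E\sum_{j\in N}\ell_j=\mathbb E\sum_{j\in Q}\ell_j=\mathbb E\operatorname{tr}\big(A_Q(M+A_Q)^\dagger\big)\le\bar d\,\big(1+\mathbb E\,c(Q)/B\big).$$

For the last inequality, let $\kappa=\max\{1,c(Q)/B\}$. The selection $\mathbf 1_Q/\kappa$ is feasible and $M+A_Q\succeq\Lambda+A_Q/\kappa$, so the trace is at most $\kappa d_{\rm eff}$.

Let $e_i$ be the expected price of batch $i$. The sampling probability doubles each time, so $e_{i+1}\le(4\bar d/D)(B+e_i)$. Also $e_0\le c_{\max}$. By induction, $e_i\le8\bar dB/D$. The expected total is at most $16\xi^6B$, and Markov's inequality finishes the proof. ∎

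Now fix a run. Sums over $t$ range over the regular steps taken so far, and $U_t,s_{j,t},w_{j,t},P_t$ are the values used in line (c) of step $t$. For $j\in V$ define

$$g_{j,t}=\begin{cases}w_{j,t}(s_{j,t}^2-\tau^2)&\text{if $j$ is active in line (c),}\\ s_{j,t}^2&\text{otherwise.}\end{cases}$$

The following lemma handles unit supply. It says that a point with a high average score has already contributed a corresponding surplus.

**Lemma B.4.** *After any step, each $j\in V$ has a number $b_j\ge\tau$ such that*

$$\frac1T\sum_ts_{j,t}\le b_j+\frac{\omega L}{\xi T},\qquad \frac1T\sum_tg_{j,t}\ge e^{-\xi}(b_j^2-\tau^2)-\frac{2\omega^2}{\xi nT}.$$

*Moreover, $w_j\le1/n+2\xi Tz_j$.*

*Proof.* Drop the index $j$ and let $\eta=\xi/\omega$. While the point is active in line (c), we have $|s_t-\tau|\le\omega$. Write

$$w_{t+1}=w_te^{\eta y_t},\qquad s_t-\tau=y_t+o_t,$$

where $o_t\ge0$ is the part of the update removed by the cap. Then $|y_t|\le\omega$. If $o_t>0$, then $w_{t+1}=1$, so $y_t\ge0$ and $w_t\ge e^{-\xi}$. Once the point is inactive, set $y_t=0$ and $o_t=(s_t-\tau)_+$.

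Let $b=\tau+T^{-1}\sum_to_t$. We always have $s_t\le\tau+y_t+o_t$, and $\eta\sum_ty_t\le\ln n\le L$. This proves the first inequality.

For an active point, the bounds $y_to_t\ge0$ and $2\tau\eta\le1$ give

$$g_t\ge2\tau w_t(y_t+\eta y_t^2)+w_t(2\tau o_t+o_t^2)\ge\frac{2\tau}\eta(w_{t+1}-w_t)+e^{-\xi}(2\tau o_t+o_t^2).$$

For an inactive point, $g_t=s_t^2\ge2\tau o_t+o_t^2$. Sum over $t$. The differences $w_{t+1}-w_t$ total at least $-1/n$. By Jensen's inequality, padding with zeros to $T$ terms, $T^{-1}\sum_t(2\tau o_t+o_t^2)\ge b^2-\tau^2$. Since $\tau\le\omega$, the second inequality follows.

The last claim follows by summing $w_{t+1}-w_t\le2\xi w_t$. ∎

Define

$$W=\sum_jz_jx_jx_j^\top,\qquad C=\sum_jz_jc_j,\qquad G=\frac1T\sum_t\sum_{j\text{ active}}c_jw_{j,t}s_{j,t}^2.$$

Let $\hat W,\hat C,\hat G$ be their sampled versions, namely the sums of $x_jx_j^\top/\rho$, $c_j/\rho$ and $c_js_{j,t}^2/\rho$ over all draws in line (c). By (2), (5) and (6), these summands are bounded by $RM_0$, $RB$ and $RF/\xi$, respectively.

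Apply Lemma B.2 to each sum. For $\hat W$, first conjugate by $M_0^{-1/2}$ and restrict to the span of the resulting covariates. With probability at least $1-6Jne^{-L/\xi}\ge0.98$, at all times in all runs,

$$\begin{aligned}(1-\xi)W-\xi^2M_0&\preceq\hat W\preceq(1+\xi)W+\xi^2M_0,\\ (1-\xi)C-\xi^2B&\le\hat C\le(1+\xi)C+\xi^2B,\\ (1-\xi)G-\xi F&\le\hat G.\end{aligned}\tag{8}$$

Finally, define $\delta>0$ by

$$\delta^2=\frac BF\Big(\frac{\omega L}{\xi T}\Big)^2=\frac{\bar dL^3}{\xi^{11}T^3}.$$

**Lemma B.5.** *If (8) holds, every run ends with $\hat C\le3B/\varepsilon$, and every run with $(1+\delta)^2F\le\Phi^*$ meets its goal (3).*

*Proof.* **Each step changes $M$ only slightly.** At the start of a step, $M\succeq\xi P+\hat W$ and $P\succeq M_0$. By (8), also $(1-\xi)W\preceq M$.

By (2), the outliers bought in the step have information matrix at most $\xi M_0$. Line (b) thus adds at most $\xi^2M_0\preceq\xi M$. It at most doubles $P$, so the term $P/T$ in line (c) is at most $2\xi M$.

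Let primes denote values after the step. By (2) and (6), $\sum_{j\in V}x_jx_j^\top\preceq nM_0$. The last claim of Lemma B.4 then gives $W'-W\preceq\xi^2M_0+2\xi W$. By (8),

$$\hat W'-\hat W\preceq(1+\xi)(W'-W)+2\xi W+2\xi^2M_0\preceq O(\xi)M.$$

The whole increment of $M$ is therefore at most $O(\xi)M$.

**Precision grows with spending.** Put

$$Z=\frac1T\sum_t\langle U_t,M_0U_t\rangle+\frac1T\sum_t\sum_{j\in V}c_jg_{j,t}.$$

By the definitions, $T^{-1}\sum_t\langle U_t,P_tU_t\rangle+G=\tau^2C+Z$. Sum Lemma B.1 over the regular steps and use (8) to get

$$\Phi(M)\ge(1-O(\xi))\Big(\frac1T\sum_t\langle U_t,P_tU_t\rangle+\hat G\Big)\ge(1-O(\xi))(\tau^2C+Z)-\xi F.$$

Since $\xi=\varepsilon^2$ and $\tau^2\le2F/B$, we have $(1-O(\xi))\tau^2\ge\lambda+\varepsilon F/B$. Using (8) to replace $C$ by $\hat C$, we conclude that for any $Z_0\le Z$ with $|Z_0|\le2F$,

$$\Phi(M)\ge(\lambda+\varepsilon F/B)\hat C+Z_0-O(\xi)F.\tag{9}$$

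Next define

$$Y=\frac1T\sum_t\langle U_t,M_0U_t\rangle+\sum_{j\in V}c_j(b_j^2-\tau^2)\ge0.$$

By (5) and (6), $2c_{\max}\omega^2/(\xi T)\le\xi F$. Lemma B.4 therefore gives

$$Z\ge e^{-\xi}Y-\xi F.\tag{10}$$

Take $Z_0=-\xi F$ in (9). Whenever the goal (3) is unmet, we have $\Phi(M)\le F+\lambda\hat C$, and hence

$$\hat C\le2B/\varepsilon,\qquad\Phi(M)\le3F/\varepsilon.\tag{11}$$

By Lemma B.4, one further step increases $C$ by at most $c_{\max}/T+2\xi C$. Together with (8), this shows that every run ends with $\hat C\le3B/\varepsilon$.

**Few steps are blocked.** By Lemma B.1, each blocked step raises $\Phi(M)$ by at least

$$\frac12\cdot\xi\omega^2\cdot\frac{\xi B}{2D}=\frac F{4\xi T}.$$

After $T$ blocked steps, $\Phi(M)\ge F/(4\xi)>3F/\varepsilon$. By (11), the goal has then been met.

**$T$ regular steps suffice.** Suppose the run completes $T$ regular steps. The average $\bar U=T^{-1}\sum_tU_t$ is admissible in (1). By (7), convexity and Lemma B.4,

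$$\Phi^*\le\frac1T\sum_t\langle U_t,M_0U_t\rangle+\sum_{j\in V}w_j^*c_j\Big(b_j+\frac{\omega L}{\xi T}\Big)^2.$$

Because $w^*_j\le1$, $b_j\ge\tau$ and $\sum_jw_j^*c_j\le B$,

$$\sum_{j\in V}w_j^*c_jb_j^2\le\tau^2B+\sum_{j\in V}c_j(b_j^2-\tau^2).$$

Minkowski's inequality now yields $\sqrt{\Phi^*}\le\sqrt{Y+\tau^2B}+\delta\sqrt F$.

If $(1+\delta)^2F\le\Phi^*$, it follows that $Y\ge F-\tau^2B$. By (10), we may take $Z_0=F-\tau^2B-2\xi F$ in (9). This gives

$$\Phi(M)-\lambda(\hat C-B)\ge(1-2\varepsilon-O(\xi))F\ge(1-3\varepsilon)F.\qquad∎$$

**Theorem B.6.** *Assume (5). Algorithm 1 uses at most $2L+3+8T$ rounds and respects the budget. With probability at least $0.9$, its output satisfies*

$$\mathcal L(\hat w)\le(1+O(\varepsilon))\,(1+\delta)^2/\Phi^*\le(1+O(\varepsilon))(1+\delta)^2\,\mathrm{OPT}.$$

*Proof.* Assume (8) and the event of Lemma B.3. Let $\bar z=\sum_ia_iz^i$, and let $A$ be the set of points bought as outliers in any run. Apply Lemma B.2 twice more, to the price of the final batch and to its information matrix outside $A$. The additive errors are at most $\xi^2B$ and $\xi^2M_0$. All these events hold together with probability at least $0.9$.

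**Spending.** There are four kinds of purchase.

- Step 1 costs at most $\varepsilon B$.
- Outliers cost at most $J\cdot2T\cdot\xi B/D\le2\xi B\le\varepsilon B$.
- By Lemma B.5, the draws in line (c) cost at most $J\rho\cdot3B/\varepsilon\le\varepsilon B$.
- By (8), $\sum_jc_j\bar z_j\le(1+2\xi)B$. The final batch therefore costs at most $(1+\xi)(1-5\varepsilon)(1+2\xi)B+\xi^2B\le(1-3\varepsilon)B$.

The total is at most $B$, so the protocol does not halt early.

**The purchase realizes the plan.** Define

$$N(z)=M_0+\sum_{j\in A}x_jx_j^\top+\sum_{j\in V\setminus A}z_jx_jx_j^\top.$$

At the end of a run, $M=\xi P+T^{-1}\sum_tP_t+\hat W$. In each regular step a point contributes either to $z$ or to $P_t$, with weight at most $1/T$. By (8), it follows that $M^i\preceq(1+2\xi)N(z^i)$. The concentration bound for the final batch gives $\mathcal I(\hat w)\succeq(1-6\varepsilon)N(\bar z)$. Monotonicity, concavity and homogeneity of $\Phi$ imply

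$$\Phi(\mathcal I(\hat w))\ge(1-O(\varepsilon))\sum_ia_i\Phi(M^i).\tag{12}$$

**The plan is nearly optimal.** If $\Phi^*<(1+\delta)^2\Phi(M_0)$, the purchases of Step 1 already suffice. Otherwise, by (7), the grid contains a target $F$ with

$$F\le\Phi^*/(1+\delta)^2\le(1+\varepsilon)F.$$

By Lemma B.5, every run with this target meets its goal. Linear programming duality gives

$$\sum_ia_i\Phi(M^i)=\min_{\mu\ge0}\ \max\Big\{\mu B,\ \max_i\big[\Phi(M^i)-\mu(\hat C^i-B)\big]\Big\}.$$

If $\mu\ge F/B$, the first entry is at least $F$. If $\mu<F/B$, take the run $i$ with target $F$ and a multiplier $\lambda\in[\mu,\mu+\varepsilon F/B]$. By (3),

$$\Phi(M^i)-\mu(\hat C^i-B)\ge(1-3\varepsilon)F-(\lambda-\mu)B\ge(1-4\varepsilon)F.$$

Thus $\sum_ia_i\Phi(M^i)\ge(1-4\varepsilon)F$, and (12) completes the proof. ∎

To deduce Theorem 2, take $T=\min\{\lfloor(r-2L-3)/8\rfloor,\ \bar d/\xi^4\}$. Condition (5) holds when $K_\varepsilon$ is a sufficiently large polynomial in $1/\varepsilon$. If $T=\bar d/\xi^4$, then $\delta^2=\xi L^3/\bar d^{\,2}\le\varepsilon^2$, and the ratio is $1+O(\varepsilon)$. Otherwise $T\ge r/16$, and

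$$(1+\delta)^2\le1+\varepsilon+\frac{2\delta^2}{\varepsilon}\le1+\varepsilon+O(\varepsilon^{-23})\frac{\bar dL^3}{r^3}.$$

Running the protocol with $\varepsilon$ reduced by a constant factor gives the stated bound.
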